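# The fastest rate for deconvolving a density on an interval under Fan's conditions and α-mixing dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a density $f$ supported in $[0,1]$ from stationary observations $V_t=X_t+\epsilon_t$ with bounded bivariate densities, where $X_t$ and $\epsilon_t$ are independent for each $t$. The Fourier transform of the known noise density has exact order $|y|^{-\delta}$, and its first two derivatives satisfy Fan's conditions. Under exponential α-mixing, Chesneau (2013) obtained the rate $(\ln n/n)^{2s/(2s+2\delta+1)}$ for the mean integrated squared error (MISE) over Besov balls $B^s_{p,r}(M)$. We show that this exponent is optimal for every such noise if and only if $\delta\le2$. For $\delta>2$, and for $p\ge2$ or $s>(\delta+3)/p$, we construct an admissible noise whose minimax rate is $((\ln n)^3/n)^{2s/(2s+\delta+3)}$, and we prove that no admissible noise has a minimax risk of smaller order. For independent data, $(\ln n)^3$ becomes $(\ln n)^2$. Under polynomial mixing of order $a>1$, with $p\ge2$, some admissible noise improves the classical exponent if and only if $\delta>2$ and $a>(\delta+2)/(\delta-2)$.

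**AMS 2000 subject classifications:** Primary 62G07, 62C20; secondary 62G20, 60G10.

**Keywords and phrases:** Density deconvolution, Minimax lower bounds, α-mixing dependence, Besov balls, Hard thresholding.

## 1. Introduction

We study the recovery of a density $f$ on $[0,1]$ from $n$ consecutive terms of a stationary sequence $V_t=X_t+\epsilon_t$. Here $X_t$ has density $f$, and $\epsilon_t$ has a known density $g$ whose Fourier transform decays like $|y|^{-\delta}$. When $f$ has smoothness $s$, the benchmark for the MISE is $n^{-2s/(2s+2\delta+1)}$. For independent data the theory goes back to Carroll and Hall (1988) and Fan (1991), and Fan and Koo (2002) treat Besov balls. Dependent data are considered by Masry (1993), Comte et al. (2008) and van Zanten and Zareba (2008), among others.

Our starting point is Theorem 4.1 of Chesneau (2013). It shows that hard thresholding reaches the benchmark, up to a logarithm, under exponential α-mixing. Its assumptions combine a compact support for $f$ with the conditions on two derivatives of the Fourier transform of $g$ that Fan (1991) used for lower bounds. One therefore expects that only the logarithm can be improved. However, the classical lower-bound argument (see also Lounici and Nickl (2011), who need only one derivative) works on the whole line and perturbs a density with polynomial tails. The support assumption excludes such a density.

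We determine how much can be gained under these assumptions. For $\delta\le2$ the exponent cannot be improved for any noise. For $\delta>2$ and a suitable noise, the term $2\delta$ in the exponent can be replaced by $\delta+2$. No noise allows a smaller number, and we also find the best power of the logarithm. For the extremal noise, exponential mixing costs exactly one factor $\ln n$ in the sample size, although the bivariate densities are bounded. Polynomial mixing of any order $a>1$ costs a power of $n$. The upper bounds require $p\ge2$ under polynomial mixing, and $p\ge2$ or $s>(\delta+3)/p$ otherwise. We prove the results for any number $L\ge1$ of controlled derivatives.

The closest works known to us use support or tail information to *restore* the classical exponent when the Fourier transform of $g$ has zeros. See Delaigle and Meister (2011), Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021). Here there are no zeros and the classical exponent is beaten. Our noise has rare narrow peaks in its tail. As $X_t$ is bounded, an observation reveals the peak that produced it, so its precision is known, as in the heteroscedastic model of Delaigle and Meister (2008). The derivative conditions limit the mass of these peaks, and the mixing condition limits the time that the process can spend in one of them. The main work is to show that no other admissible noise does better.

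Section 2 fixes the wavelet notation. Section 3 contains the model, the construction and the theorems, and Section 4 specializes them to $L=2$. All proofs are in Section 5.

## 2. Wavelets and Besov balls

Throughout, $\delta>1$ is a real number, $L\ge1$ is an integer and $Q=\lceil2\delta\rceil+L$. We write $\mathcal Fg(y)=\int g(x)e^{-\mathrm ixy}dx$. Positive constants $c,C$ may depend on the fixed parameters and on $g$. They do not depend on $n$, on the wavelet indices or on the law of the process within the class under study.

### 2.1. Wavelet basis

We use the orthonormal basis of $\mathbb L^2([0,1])$ of Cohen et al. (1993), built from Daubechies wavelets with $N$ vanishing moments. We take $N$ large enough for them to be of class $\mathcal C^Q$. The scaling functions and wavelets are $\phi_{j,k}$ and $\psi_{j,k}$, with $j\ge\tau$ and $k\in\Lambda_j=\{0,\dots,2^j-1\}$.

Let $\xi\in\{\phi,\psi\}$. Each $\xi_{j,k}$, including those at the boundary, is the restriction to $[0,1]$ of a finite combination of translates of a dilated Daubechies function. We keep the same symbol for this extension to $\mathbb R$. It satisfies

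$$\operatorname{supp}\xi_{j,k}\subset[2^{-j}(k-C),2^{-j}(k+C)],\qquad \|\xi_{j,k}^{(l)}\|_\infty\le C2^{j(l+1/2)}\quad(0\le l\le Q).\tag{2.1}$$

We set $c_{j,k}=\int_0^1f\phi_{j,k}$ and $d_{j,k}=\int_0^1f\psi_{j,k}$.

### 2.2. Besov balls

For $s\in(0,N)$ and $p,r\in[1,\infty]$, the ball $B^s_{p,r}(M)$ is defined by

$$\|f\|_{s,p,r}=2^{\tau(1/2-1/p)}\|c_{\tau,\cdot}\|_{\ell^p}+\Big\|\big(2^{j(s+1/2-1/p)}\|d_{j,\cdot}\|_{\ell^p}\big)_{j\ge\tau}\Big\|_{\ell^r}\le M.$$

These ranges of $s,p,r$ are assumed in all statements. We also assume $M>\|\mathbf 1_{[0,1]}\|_{s,p,r}$.

## 3. Statistical framework, estimators and results

### 3.1. Statistical framework

Let $\mathcal G(\delta,L)$ be the set of densities $g$ for which $\mathcal Fg$ is $L$ times differentiable and, for some $c,C>0$ and all $y\in\mathbb R$,

$$|\mathcal Fg(y)|\ge c(1+y^2)^{-\delta/2},\qquad|(\mathcal Fg)^{(l)}(y)|\le C(1+|y|)^{-\delta-l}\quad(0\le l\le L).$$

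Fix $g\in\mathcal G(\delta,L)$ and $K>1$. We observe $V_t=X_t+\epsilon_t$ for $1\le t\le n$, under the following assumptions.

**(A1)** The process $(X_t,\epsilon_t)_{t\in\mathbb Z}$ is strictly stationary. For each $t$, the variables $X_t$ and $\epsilon_t$ are independent, with densities $f$ and $g$.

**(A2)** The density $f$ vanishes outside $[0,1]$, is bounded by $K$ and belongs to $B^s_{p,r}(M)$.

**(A3)** For each $l\ge1$, the pair $(V_0,V_l)$ has a density bounded by $K$.

**(A4)** For each $l\ge1$ we have $\alpha_l\le\bar\alpha_l$. Here $\alpha_l$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(V_t,\,t\le0)$ and $B\in\sigma(V_t,\,t\ge l)$.

We consider three choices of $\bar\alpha$, with fixed $\gamma,\theta>0$ and $a>1$. Each comes with two numbers $b$ and $\nu_0$.

| Dependence | $\bar\alpha_l$ | $b$ | $\nu_0$ |
|---|---|---|---|
| independent | $0$ | $0$ | $0$ |
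| exponential | $\gamma e^{-\theta l}$ | $0$ | $1$ |
| polynomial | $\gamma l^{-a}$ | $1/a$ | $0$ |

The exponential case with $L=2$ is the setting (G1)–(G5) of Chesneau (2013), with (G4) read for nonzero lags. The minimax risk is

$$R_n(g)=\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f\|_2^2,$$

where the infimum is over all estimators and the supremum is over all processes satisfying (A1)–(A4). The results are expressed through

$$\rho_*=\tfrac12(1+b)(\delta+L),\qquad\nu=(1+b)L+\nu_0.$$

### 3.2. A family of noises and the estimators

Let $g_\Gamma(x)=|x|^{\delta-1}e^{x}\mathbf 1_{\{x<0\}}/\Gamma(\delta)$, so that $\mathcal Fg_\Gamma(y)=(1-\mathrm iy)^{-\delta}$. Let $\zeta_1(x)=e^{-x}\mathbf 1_{[0,1]}(x)/(1-e^{-1})$, and let $\zeta$ be the convolution of $Q$ copies of $\zeta_1$. It is a density on $[0,Q]$. Let $i_0$ be the smallest integer with $Q2^{-i_0}\le1/32$. For $\delta+L\le\beta<2\delta$, define

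$$w_i=c_02^{-\beta i}i^{-L},\qquad g_\beta(x)=\Big(1-\sum_{i\ge i_0}w_i\Big)g_\Gamma(x)+\sum_{i\ge i_0}w_i\,2^i\zeta\big(2^i(x-2i)\big).\tag{3.1}$$

By Lemma 5.3 below, $g_\beta\in\mathcal G(\delta,L)$ when $c_0>0$ is small enough. We fix such a $c_0$.

At level $j\ge j_0=\max(\tau,i_0)$ we use only the observations in $E_j=[2j,2j+2)$. Put

$$TF(x)=(1-e^{-1})\sum_{i\ge0}e^{-i}(F-F')(x+i),$$

$$q(\xi_{j,k},v)=\frac{\mathbf 1_{E_j}(v)}{w_j}\;T^Q\big[\xi_{j,k}(2^{-j}\,\cdot)\big]\big(2^j(v-2j)\big).$$

One-sided series of this type also serve as inverses in Belomestny and Goldenshluger (2021). Following the scheme of Chesneau (2013), we set

$$\hat c_{j,k}=\frac1n\sum_{t=1}^nq(\phi_{j,k},V_t),\qquad\hat d_{j,k}=\frac1n\sum_{t=1}^nq(\psi_{j,k},V_t).$$

Let $\rho=(1+b)\beta/2$ and $n_*=n/(\ln n)^\nu$. Let $j_1$ be the largest integer with $2^{(2\rho+1)j_1}\le n_*/\ln n$. Given $\kappa>0$ and numbers $\ell_j\ge0$, the hard thresholding estimator is

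$$\hat f=\sum_{k\in\Lambda_{j_0}}\hat c_{j_0,k}\phi_{j_0,k}+\sum_{j=j_0}^{j_1}\sum_{k\in\Lambda_j}\hat d_{j,k}\mathbf 1_{\{|\hat d_{j,k}|\ge\lambda_j\}}\psi_{j,k},\qquad\lambda_j=\kappa2^{\rho j}\sqrt{\ell_j/n_*}.\tag{3.2}$$

### 3.3. Results

The first theorem applies to every admissible noise, in each of the three cases of dependence.

**Theorem 3.1.** *Let $g\in\mathcal G(\delta,L)$. There is $c>0$ with the following properties.*

*(a) If $\rho_*\ge\delta$, then $R_n(g)\ge cn^{-2s/(2s+2\delta+1)}$ for all large $n$.*

*(b) If $\rho_*<\delta$, then $R_n(g)\ge c((\ln n)^{\nu_0}/n)^{2s/(2s+2\rho_*+1)}$ for all large $n$, and*

$$R_n(g)\ge c\left(\frac{(\ln n)^\nu}{n}\right)^{2s/(2s+2\rho_*+1)}\quad\text{for infinitely many }n.$$

The second theorem shows that the last bound is attained, and that every intermediate exponent occurs.

**Theorem 3.2.** *Suppose that $\rho_*<\delta$. Let $\rho\in[\rho_*,\delta)$ and $\beta=2\rho/(1+b)$. Assume either that $p\ge2$, or that $b=0$, $p\in[1,2)$ and $s>(2\rho+1)/p$. Then, as $n\to\infty$,*

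$$R_n(g_\beta)\asymp\left(\frac{(\ln n)^\nu}{n}\right)^{2s/(2s+2\rho+1)}.$$

For independent or exponentially mixing data, the faster exponent does not require knowledge of the smoothness.

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, let $b=0$ and $g=g_\beta$. Let $\hat f$ be (3.2) with $\ell_j=\ln n$ and a large enough $\kappa$, which does not depend on $s,p,r,M$. Then, for large $n$ and uniformly under (A1)–(A4),*

$$\mathbb E\|\hat f-f\|_2^2\le C\left(\frac{(\ln n)^{\nu+1}}{n}\right)^{2s/(2s+2\rho+1)}.$$

For $p\ge2$, Theorem 3.1(a) is matched by a bound of a known type; compare Comte et al. (2008). We include its short proof for completeness.

**Proposition 3.1.** *If $p\ge2$ and $g\in\mathcal G(\delta,L)$, then $R_n(g)\le Cn^{-2s/(2s+2\delta+1)}$.*

## 4. Applications

In this section $L=2$.

### 4.1. Exponential mixing

Here $2\rho_*=\delta+2$ and $\nu=3$. The results above give the limit of any improvement of (Chesneau, 2013, Theorem 4.1).

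**Corollary 4.1.** *Consider exponential mixing.*

*(a) If $\delta\le2$, then $R_n(g)\ge cn^{-2s/(2s+2\delta+1)}$ for every $g\in\mathcal G(\delta,2)$ and all large $n$. This is the exact order when $p\ge2$.*

*(b) Let $\delta>2$, and let $p\ge2$ or $s>(\delta+3)/p$. Put $r_n=((\ln n)^3/n)^{2s/(2s+\delta+3)}$. Then*

$$R_n(g_{\delta+2})\asymp r_n,\qquad\limsup_{n\to\infty}R_n(g)/r_n>0\quad\text{for every }g\in\mathcal G(\delta,2).$$

Since $\delta+3<2\delta+1$, part (b) covers Chesneau's condition $s>(2\delta+1)/p$ for $p<2$. As an example, for $s=2$ and $\delta=6$ the exponent rises from $4/17$ to $4/13$.

The density $g_\Gamma$ belongs to $\mathcal G(\delta,L)$ for all $L$, so it obeys the classical lower bound. Yet $g_{\delta+2}$ is arbitrarily close to it in total variation when $c_0$ is small, and it has an exponential moment.

### 4.2. The cost of dependence

Let $\delta>2$ and $p\ge2$. For the single noise $g_{\delta+2}$, the results of Section 3 give the following exact orders.

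| Dependence | Order of $R_n(g_{\delta+2})$ |
|---|---|
| independent | $((\ln n)^2/n)^{2s/(2s+\delta+3)}$ |
| exponential | $((\ln n)^3/n)^{2s/(2s+\delta+3)}$ |
| polynomial, $a>\frac{\delta+2}{\delta-2}$ | $((\ln n)^{2+2/a}/n)^{2s/(2s+(1+1/a)(\delta+2)+1)}$ |
| polynomial, $1<a\le\frac{\delta+2}{\delta-2}$ | $n^{-2s/(2s+2\delta+1)}$ |

In each row, no $g\in\mathcal G(\delta,2)$ has a minimax risk of smaller order. The first two rows show that exponential mixing with bounded bivariate densities does not always preserve the minimax rate of independent data.

## Conclusion

For a density on an interval, with $p\ge2$ and independent or exponentially mixing data, control of $L$ derivatives of $\mathcal Fg$ forces the classical exponent exactly when $L\ge\delta$. Otherwise the best possible rate is attained by (3.1) with $\beta=\delta+L$.

As in Chesneau (2013), signal and noise are assumed independent only at equal times. Our lower bounds for the cost of dependence use this freedom, and we do not claim them when the two processes are independent of each other. We also leave open the upper bound for $p<2$ under polynomial mixing, and whether adaptation requires the additional logarithm of Theorem 3.3.

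## 5. Proofs

### 5.1. Intermediary results

For $u>0$, let $H(u)=1+\#\{l\ge1:\bar\alpha_l\ge u\}$. For $l\ge1$, we have $H(u)>l$ if and only if $\bar\alpha_l\ge u$. In the three cases, $H(u)$ equals $1$, $1+\lfloor\theta^{-1}\ln_+(\gamma/u)\rfloor$ and $1+\lfloor(\gamma/u)^{1/a}\rfloor$. With $b'=(1+b)/2<1$, it follows that

$$H(u)\asymp u^{-b}(\ln(1/u))^{\nu_0}\quad(u\to0),\qquad H(u)\le Cx^{b'}H(xu)\quad(u>0,\ x\ge1).\tag{5.1}$$

Put $\chi=(1-b')/(1+b')\in(0,1)$, so that $b'(1+\chi)=1-\chi$.

We cut the noise into local pieces. Take a $\mathcal C^\infty$ function $\eta\ge0$, supported in $[-1,1]$ and equal to $1$ on $[-1/4,1/4]$, with $\sum_{m\in\mathbb Z}\eta(\cdot-m)=1$. Set

$$G_m(x)=g(x)\eta(8x-m),\qquad\mu_m=\int G_m.$$

Indices with $\mu_m=0$ are omitted everywhere.

Let $h$ be the $Q$-th derivative of a $\mathcal C^\infty$ function supported in $[0,1]$, normalized by $\|h\|_2=1$. With $h_{j,k}(x)=2^{j/2}h(2^jx-k)$, define

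$$A_{m,j}=\|h_{j,k}*G_m\|_2,\qquad W_j=\sum_{|m|\ge2}A_{m,j}^{1+\chi}\mu_m^{-\chi}.$$

The norm is taken on $\mathbb R$ and does not depend on $k$. Young's inequality gives $A_{m,j}\le\mu_m$, and hence $W_j\le\sum_{|m|\ge2}A_{m,j}$. The quantity $W_j$ plays the role of the mass of the part of the tail that is informative at level $j$.

**Lemma 5.1.** *Let $L'\ge1$ be an integer and $0<\beta'\le Q$. If $g\in\mathcal G(\delta,L')$ and $\beta'\le\delta+L'$, then*

$$\sum_{|m|\ge2}m^{2L'}A_{m,j}^2\le C2^{-2\beta'j},\qquad\max_{|m|\le1}A_{m,j}\le C2^{-\delta j}.$$

**Proof.** Let $(e_m)_{|m|\ge2}$ be a finitely supported complex sequence with $\sum|e_m|^2=1$, and put

$$\Theta(x)=\sum_me_m\,m^{L'}x^{-L'}\eta(8x-m).$$

On the support of the $m$-th term we have $|x|\ge|m|/16$. Each derivative of $m^{L'}x^{-L'}\eta(8x-m)$ is therefore bounded uniformly in $m$. The supports have bounded overlap, so the Sobolev norm of $\Theta$ of order $Q+1$ is at most $C$. By the Cauchy–Schwarz inequality, $\int(1+|u|)^Q|\mathcal F\Theta(u)|du\le C$.

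As a tempered distribution, $x^{L'}g$ has Fourier transform $\mathrm i^{L'}(\mathcal Fg)^{(L')}$. Using $1+|y|\le(1+|y-u|)(1+|u|)$, we get

$$\Big|\sum_me_mm^{L'}\mathcal FG_m(y)\Big|=\frac1{2\pi}\Big|\int(\mathcal Fg)^{(L')}(y-u)\,\mathcal F\Theta(u)\,du\Big|\le C(1+|y|)^{-\beta'}.$$

By duality, $\sum_{|m|\ge2}m^{2L'}|\mathcal FG_m(y)|^2\le C|y|^{-2\beta'}$. Moreover,

$$A_{m,j}^2=\frac1{2\pi}\int|\mathcal Fh(y)|^2\,|\mathcal FG_m(2^jy)|^2dy,\tag{5.2}$$

and $\int|\mathcal Fh(y)|^2|y|^{-2\beta'}dy<\infty$ because $\beta'\le Q$. This proves the first bound.

For $|m|\le1$, the same convolution estimate with $\mathcal Fg$ and $\Theta=\eta(8\cdot-m)$ gives $|\mathcal FG_m(y)|\le C|y|^{-\delta}$. The second bound follows from (5.2). $\square$

The next lemma produces the sharp logarithm. The reason is that a given piece $G_m$ can be close to extremal at only a few levels.

**Lemma 5.2.** *Let $g\in\mathcal G(\delta,L)$ and $\beta=\delta+L$. Then $W_j\le C2^{-\beta j}$ for all $j\ge1$, and $W_j\le C2^{-\beta j}j^{-L}$ for infinitely many $j$.*

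**Proof.** The first claim follows from Lemma 5.1 and the Cauchy–Schwarz inequality, since $\sum_{m\ge2} m^{-2L}<\infty$.

Fix an integer $J\ge2$ and let $j$ range over $(J,2J]$. Put

$$a_m=\max_j2^{\beta j}A_{m,j},\qquad z_{m,j}=2^{\beta j}A_{m,j}^{1+\chi}\mu_m^{-\chi}.$$

Lemma 5.1 gives $\sum_{|m|\ge2}m^{2L}a_m^2\le CJ$. If $a_m>0$ and $x=2^{\beta j}\mu_m/a_m$, then $z_{m,j}\le a_m\min(x,x^{-\chi})$. As $j$ varies, $x$ runs through a geometric progression of ratio $2^\beta$. Therefore

$$\sum_jz_{m,j}^u\le C_ua_m^u\qquad\text{for every }u>0.$$

With $u=1$, the Cauchy–Schwarz inequality yields

$$\sum_j\sum_{|m|>J}z_{m,j}\le CJ^{1/2}\Big(\sum_{|m|>J}m^{-2L}\Big)^{1/2}\le CJ^{1-L}.$$

With $u=1/(2L)$, subadditivity and Hölder's inequality yield

$$\sum_j\Big(\sum_{2\le|m|\le J}z_{m,j}\Big)^u\le C\sum_{2\le|m|\le J}(|m|^La_m)^u|m|^{-1/2}\le CJ^{u/2}\Big(\sum_{m=2}^Jm^{-1/(2-u)}\Big)^{1-u/2}\le CJ^{1/2}.$$

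By Markov's inequality, for a large constant $C'$, each of the two inner sums over $m$ exceeds $C'J^{-L}$ for at most $J/3$ values of $j$. Hence some $j\in(J,2J]$ satisfies $2^{\beta j}W_j\le2C'J^{-L}\le Cj^{-L}$. $\square$

We now turn bounds on $W_j$ into lower bounds. Holding rare values for a long time is a classical way to show that mixing bounds are sharp; see Doukhan et al. (1994). Here the holding times are tuned to the pieces of $g$, and a small random shift keeps the bivariate densities bounded.

**Proposition 5.1.** *Let $g\in\mathcal G(\delta,L)$. There is $c>0$ such that the following holds for all large $j$. If $w>0$, $w\ge W_j$ and*

$$n\left(2^{-2\delta j}+\frac w{H(w)}\right)\le2^{(2s+1)j},\tag{5.3}$$

*then $R_n(g)\ge c2^{-2sj}$.*

**Proof.** Write $A_m=A_{m,j}$.

*Step 1: holding times.* Let $\mathcal M$ be the set of $m$ with $|m|\ge2$, $A_m>0$ and $\mu_m\le4^{-j}$. For $m\in\mathcal M$, put

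$$x_m=\mu_m/A_m\ge1,\qquad u_m=A_mx_m^{-\chi},\qquad H_m=H(2wx_m^{1+\chi}).$$

For $m\notin\mathcal M$, put $H_m=1$. We have $\sum_{\mathcal M}u_m\le w$ and $\mu_m=u_mx_m^{1+\chi}$. If $H_m>l\ge1$, then $x_m^{1+\chi}\le\bar\alpha_l/(2w)$. Thus

$$2\sum_{m:\,H_m>l}\mu_m\le\bar\alpha_l\qquad(l\ge1).\tag{5.4}$$

For $m\in\mathcal M$, we have $A_m^2/\mu_m=u_mx_m^{\chi-1}$, and (5.1) gives $1/H_m\le Cx_m^{1-\chi}/H(w)$. So $\mathcal M$ contributes at most $Cw/H(w)$ to the sum in (5.5) below.

By Lemma 5.1, the indices $|m|\le1$ contribute at most $C2^{-2\delta j}$. Those with $|m|\ge2$ and $\mu_m>4^{-j}$ contribute at most $C4^j2^{-2(\delta+L)j}\le C2^{-2\delta j}$. Altogether,

$$\sum_m\frac{A_m^2}{\mu_mH_m}\le C\left(2^{-2\delta j}+\frac w{H(w)}\right).\tag{5.5}$$

Let $S=\{m:H_m\ge2\}$ and $\mu_S=\sum_{m\in S}\mu_m$. By dominated convergence, $\sum_m\mu_m\mathbf 1_{\{\mu_m\le4^{-j}\}}\to0$. We may therefore assume $\mu_S\le1/4$.

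*Step 2: densities.* Let $\mathcal K$ be the set of even $k$ with $[k2^{-j},(k+2)2^{-j}]\subset[3/8,5/8]$. Then $\#\mathcal K\asymp2^j$. Put $\tilde h=h*\mathbf 1_{[0,1]}$, a nonzero function supported in $[0,2]$, and $z=c_12^{-j(s+1/2)}$. For $\omega\in\{0,1\}^{\mathcal K}$, define on $[0,1]$

$$f^\circ_\omega=1+z\sum_{k\in\mathcal K}\omega_kh_{j,k},\qquad f_\omega=1+z\sum_{k\in\mathcal K}\omega_k\tilde h_{j,k}.$$

Both integrate to one and differ from $1$ by at most $Cc_12^{-js}$. For large $j$ they are densities bounded below by $1/2$. If $X^\circ$ has density $f_\omega^\circ$ and $U$ is an independent uniform variable on $[0,1]$, then the fractional part of $X^\circ+2^{-j}U$ has density $f_\omega$.

By the vanishing moments, the wavelet coefficients of $f_\omega-1$ at level $j'$ are at most $Cc_12^{-js}2^{-j'/2}\min(1,2^{-N(j'-j)})$. Its scaling coefficients at level $\tau$ are at most $Cc_1$. As $0<s<N$, we obtain $\|f_\omega-1\|_{s,p,r}\le Cc_1$. So (A2) holds for small $c_1$ and large $j$.

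*Step 3: the process.* A *pair of type $m$* is a pair $(X^\circ,\epsilon)$ of independent variables with densities $f^\circ_\omega$ and $G_m/\mu_m$. Enumerate $S$, and write $\prec$ for the resulting order. For $m\in S$, put

$$\pi_m=\frac{\mu_m}{1-\sum_{m'\prec m}\mu_{m'}},\qquad\pi_m'=1-(1-\pi_m)^{1/H_m}.$$

Since $\pi_m\le4\mu_m/3\le1/3$, we have

$$H_m\pi_m'\le-\ln(1-\pi_m)\le2\mu_m.\tag{5.6}$$

At each time $t\in\mathbb Z$, draw the following objects, independently of each other and across times:

- for each $m\in S$, with probability $\pi'_m$, a *mark* of type $m$ carrying a pair of type $m$;
- a *background type* $m\notin S$, chosen with probability $\mu_m/(1-\mu_S)$, and a background pair of that type;
- a uniform variable $U_t$ on $[0,1]$.

Call $m\in S$ *active* at time $t$ if it has a mark in $(t-H_m,t]$. This has probability $\pi_m$. If some type is active, take the first one for $\prec$ and select the pair carried by its latest mark up to time $t$. Otherwise select the background pair of time $t$. If $(X^\circ,\epsilon)$ is the selected pair, let $\epsilon_t=\epsilon$ and let $X_t$ be the fractional part of $X^\circ+2^{-j}U_t$.

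*Step 4: the assumptions.* The process is strictly stationary. A type $m\in S$ is selected with probability $\pi_m\prod_{m'\prec m}(1-\pi_{m'})=\mu_m$. It follows that each $m\notin S$ is also selected with probability $\mu_m$. Hence $\epsilon_t$ has density $g$. Given the positions of the marks and all the types, $X_t$ has density $f_\omega$ and is independent of $\epsilon_t$. This proves (A1).

Under the same conditioning, two distinct times use either independent pairs or the same pair. In the first case the conditional density of $(V_0,V_l)$ is at most $\|f_\omega\|_\infty^2$. In the second case it is at most $2^j\|f_\omega\|_\infty$, because $X_l$ has a density bounded by $2^j$ given the pair and $U_0$.

A common pair of type $m$ has probability at most $\mu_m\le4^{-j}$, and it forces $V_0\in[(m-1)/8,(m+9)/8]$. A point lies in at most $11$ of these intervals. The density of $(V_0,V_l)$ is thus at most

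$$\|f_\omega\|_\infty^2+11\cdot2^{-j}\|f_\omega\|_\infty,$$

which is less than $K$ for large $j$. This proves (A3).

For (A4), define $(V'_t)_{t\ge l}$ by the same rule after erasing all marks at times $\le0$. This sequence is independent of $(V_t)_{t\le0}$. It equals $(V_t)_{t\ge l}$ unless some type with $H_m>l$ has a mark in $(l-H_m,0]$. By (5.4) and (5.6), that event has probability at most $\bar\alpha_l$. Let $A,B$ be as in (A4), and let $B'$ be the event corresponding to $B$ for $V'$. Then

$$|\operatorname{Cov}(\mathbf 1_A,\mathbf 1_B)|=|\operatorname{Cov}(\mathbf 1_A,\mathbf 1_B-\mathbf 1_{B'})|\le\mathbb E|\mathbf 1_B-\mathbf 1_{B'}|\le\bar\alpha_l.$$

*Step 5: information.* Define the *record* of a pair to be the sum $X^\circ+\epsilon$ if $X^\circ\le7/8$, and the pair itself otherwise. For $j\ge4$, no reduction modulo one occurs in the first case. So $V_t$ is a function of $U_t$ and of the record of the selected pair.

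Let $\omega$ and $\omega'$ differ only at $k$. For a pair of type $m$, the two laws of the record agree on the part where $X^\circ>7/8$. On the other part they have the subdensities $(f^\circ_\omega\mathbf 1_{[0,7/8]})*G_m/\mu_m$ and $(f^\circ_{\omega'}\mathbf 1_{[0,7/8]})*G_m/\mu_m$, whose difference is $\pm z\,h_{j,k}*G_m/\mu_m$.

The support of $G_m$ has diameter at most $1/4$. If the difference is nonzero at $v$, then $v-x\in[1/8,7/8]$ for every $x$ in that support, and both subdensities are at least $1/2$ at $v$. The chi-square divergence between the two laws, and hence their Kullback–Leibler divergence, is at most $2z^2A_m^2/\mu_m^2$.

Now $(V_1,\dots,V_n)$ is a function, not depending on $\omega$, of the following data:

- the marks of type $m\in S$ in $(1-H_m,n]$, with their records;
- the background types and records at times $1,\dots,n$;
- the variables $U_1,\dots,U_n$.

Only the conditional laws of the records depend on $\omega$. By additivity and data processing, the Kullback–Leibler divergence between the two laws of the sample is at most

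$$\sum_{m\in S}(n+H_m)\pi_m'\frac{2z^2A_m^2}{\mu_m^2}+n\sum_{m\notin S}\frac{\mu_m}{1-\mu_S}\frac{2z^2A_m^2}{\mu_m^2}\le4z^2\Big(1+n\sum_m\frac{A_m^2}{\mu_mH_m}\Big).$$

We used (5.6) and $\sum_mA_m^2/\mu_m\le1$. By (5.3) and (5.5), the right side is at most $Cc_1^2$, which is at most $1/2$ for small $c_1$. Lemma 5.6 gives

$$R_n(g)\ge\#\mathcal K\,z^2\|\tilde h\|_2^2/16\ge c2^{-2sj}.\qquad\square$$

**Lemma 5.3.** *Let $\delta+L\le\beta<2\delta$ and $g=g_\beta$, with $c_0$ small enough. Let $j\ge j_0$.*

*(a) We have $g_\beta\in\mathcal G(\delta,L)$.*

*(b) Under (A1) and (A2), $\mathbb P(V_0\in E_j)=w_j$ and*

$$\mathbb E\,q(\xi_{j,k},V_0)=\int_0^1f\xi_{j,k},\qquad\mathbb E\,q(\xi_{j,k},V_0)^2\le\frac C{w_j},\qquad\sum_{k\in\Lambda_j}|q(\xi_{j,k},\cdot)|\le\frac{C2^{j/2}}{w_j}\mathbf 1_{E_j}.$$

*(c) We have $W_j\le Cw_j$.*

**Proof.** Note that $Q\ge\beta+1$.

(a) The function $\mathcal F\zeta_1(y)=(1-e^{-1-\mathrm iy})/((1-e^{-1})(1+\mathrm iy))$ and all its derivatives are $O((1+|y|)^{-1})$. So $\mathcal F\zeta$ and all its derivatives are $O((1+|y|)^{-Q})$. For $l\le L$, the $l$-th derivative of the Fourier transform of the last sum in (3.1) is therefore bounded by

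$$C\sum_iw_i\,i^l(1+2^{-i}|y|)^{-Q}\le Cc_0\sum_i2^{-\beta i}(1+2^{-i}|y|)^{-Q}\le Cc_0(1+|y|)^{-\beta},$$

with $C$ independent of $c_0$. Since $\beta\ge\delta+L$, the required upper bounds follow. For small $c_0$, the function $g_\beta$ is a density and $|\mathcal Fg_\beta(y)|\ge\frac12(1+y^2)^{-\delta/2}$.

(b) As $X_0\in[0,1]$, the event $\{V_0\in E_j\}$ occurs exactly when the noise comes from the $j$-th peak. It has probability $w_j$. On this event $V_0=X_0+2j+2^{-j}Y$, where $Y$ has density $\zeta$ and is independent of $X_0$.

If $F$ is $\mathcal C^1$ and both $F$ and $F'$ are bounded, then

$$\int_0^1e^{-u}(F-F')(x+u)\,du=F(x)-e^{-1}F(x+1).$$

By telescoping, $\int TF(x+u)\zeta_1(u)du=F(x)$. Iterating gives $\mathbb E\,T^QF(x+Y)=F(x)$ for $F=\xi_{j,k}(2^{-j}\cdot)$. Hence $\mathbb E(q(\xi_{j,k},V_0)\mid X_0)=\xi_{j,k}(X_0)$, which proves unbiasedness.

Next, with $\partial$ denoting differentiation,

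$$T^QF(x)=(1-e^{-1})^Q\sum_{i\ge0}\binom{i+Q-1}{i}e^{-i}\big((1-\partial)^QF\big)(x+i).$$

Together with (2.1), this gives

$$|q(\xi_{j,k},v)|\le Cw_j^{-1}2^{j/2}e^{-|2^j(v-2j)-k|/2}\,\mathbf 1_{E_j}(v).$$

Summing over $k$ proves the last bound. The second moment bound follows because the density of $V_0$ is at most $Kw_j$ on $E_j$.

(c) The pieces with $m\le-2$ involve only $g_\Gamma$. Lemma 5.1 for $g_\Gamma$, with $L'=\beta'=Q$, gives $\sum_{m\le-2}A_{m,j}\le C2^{-Qj}\le Cw_j$.

For $m\ge2$, the only nonzero pieces are $G_{16i}=w_i2^i\zeta(2^i(\cdot-2i))$. By (5.2), $A_{16i,j}\le w_i\min(1,C2^{-Q(j-i)})$. Finally, $\sum_{i\ge j}w_i\le Cw_j$ and

$$\sum_{i<j}w_i2^{-Q(j-i)}\le w_j\sum_{i<j}2^{-(j-i)}(1+j-i)^L\le Cw_j.\qquad\square$$

### 5.2. Proof of Theorem 3.1

By Lemma 5.2, we may take $w=C2^{-(\delta+L)j}$ in Proposition 5.1. Then (5.1) gives $w/H(w)\le C2^{-2\rho_*j}j^{-\nu_0}$ for large $j$.

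If $\rho_*\ge\delta$, condition (5.3) holds whenever $n\le c2^{(2s+2\delta+1)j}$. If $\rho_*<\delta$, it holds whenever $n\le c2^{(2s+2\rho_*+1)j}j^{\nu_0}$. Choosing the smallest such $j$ proves (a) and the first bound of (b).

For infinitely many $j$, Lemma 5.2 allows $w=C2^{-(\delta+L)j}j^{-L}$, and then $w/H(w)\le C2^{-2\rho_*j}j^{-\nu}$. If $\rho_*<\delta$, condition (5.3) holds for $n=\lfloor c2^{(2s+2\rho_*+1)j}j^\nu\rfloor$. For these $n$ we have $2^{-2sj}\asymp((\ln n)^\nu/n)^{2s/(2s+2\rho_*+1)}$, which proves the second bound. $\square$

### 5.3. Proof of Theorems 3.2 and 3.3

By (5.1), $H(w_j)/w_j\asymp2^{2\rho j}j^\nu$. We take $n$ large throughout.

*Lower bound.* By Lemma 5.3(c), Proposition 5.1 applies with $w=Cw_j$ for every large $j$. Since $\rho<\delta$, condition (5.3) holds whenever $n\le c2^{(2s+2\rho+1)j}j^\nu$. The smallest such $j$ gives the lower bound of Theorem 3.2.

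*Upper bound for $p\ge2$.* We use the linear estimator $\sum_k\hat c_{j,k}\phi_{j,k}$, whose squared bias is at most $C2^{-2sj}$. For the variance we use the random sign argument of Rio (2017, Chapter 1).

For $e\in\{-1,1\}^{\Lambda_j}$, let $F_e=\sum_ke_kq(\phi_{j,k},\cdot)$. The sum $\sum_k\operatorname{Var}(\hat c_{j,k})$ is the average over $e$ of $\operatorname{Var}(n^{-1}\sum_tF_e(V_t))$. By Lemma 5.3(b), $|F_e|\le B\mathbf 1_{E_j}$ with $B=C2^{j/2}/w_j$. The Cauchy–Schwarz inequality and Lemma 5.4 give

$$|\operatorname{Cov}(F_e(V_0),F_e(V_l))|\le4B^2\min(w_j,\bar\alpha_l).$$

By (5.1) and $b'<1$,

$$w_j+\sum_{l\ge1}\min(w_j,\bar\alpha_l)=\int_0^{w_j}H(u)\,du\le Cw_jH(w_j).$$

The MISE is therefore at most

$$C\left(2^{-2sj}+\frac{2^jH(w_j)}{nw_j}\right).\tag{5.7}$$

The choice $2^{(2s+2\rho+1)j}\asymp n_*$ completes the proof of Theorem 3.2 for $p\ge2$.

*Deviations when $b=0$.* From now on $2\rho=\beta$ and $\nu=L+\nu_0$. Let $j_0\le j\le j_1$ and $\sigma_j=2^{\rho j}/\sqrt{n_*}$. Let $D$ denote $\hat d_{j,k}-d_{j,k}$ or $\hat c_{j,k}-c_{j,k}$. We have $j_1\le\ln n$ and $2^{j/2}\sigma_j\le(\ln n)^{-1/2}$. The centered summands of $D$ are bounded by $B=C2^{j/2}/w_j\le Cn$.

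Apply Lemma 5.5 with $m=1$ in the independent case, and with $m=\lceil C_0\ln n\rceil$ for a large $C_0$ in the exponential case. Lemma 5.3(b) gives $D_m\le Cm^2/w_j$, and we have $m/(nw_j)\le C\sigma_j^2$. Hence, for $x\ge1$,

$$\mathbb P(|D|\ge x\sigma_j)\le4\exp\Big(-\frac{cx^2}{1+x/\sqrt{\ln n}}\Big)+Cn^{-6}.$$

Since $|D|\le Cn$ and $\sigma_j^2\ge1/n$, integration gives $\mathbb ED^2\le C\sigma_j^2$ and

$$\mathbb E\big(D^2\mathbf 1_{\{|D|\ge x\sigma_j\}}\big)\le C\sigma_j^2e^{-c\min(x^2,\,x\sqrt{\ln n})}+Cn^{-4}\qquad(x\ge1).\tag{5.8}$$

*Risk of hard thresholding.* We treat two choices together. For Theorem 3.2, let $\bar n=n_*$. For Theorem 3.3, let $\bar n=n_*/\ln n$. In both cases let $j_*$ be the largest integer with $2^{(2s+2\rho+1)j_*}\le\bar n$.

For Theorem 3.2 we use (3.2) with $\ell_j=(j-j_*)_+$, as in Delyon and Juditsky (1996). For Theorem 3.3 we have $\ell_j=\ln n$. Both choices satisfy, for $j\le j_1$,

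$$(j-j_*)_+\le\ell_j\le\ln n,\qquad\lambda_j^2\le\kappa^22^{2\rho j}\big(1+(j-j_*)_+\big)/\bar n.$$

It suffices to bound the MISE by $C2^{-2sj_*}$. The argument follows Donoho et al. (1996). Separating the cases $|D|\ge\lambda_j/2$ and $|D|<\lambda_j/2$ shows that

$$\big(\hat d_{j,k}\mathbf 1_{\{|\hat d_{j,k}|\ge\lambda_j\}}-d_{j,k}\big)^2\le9D^2\mathbf 1_{\{|D|\ge\lambda_j/2\}}+9\min(d_{j,k}^2,\lambda_j^2).\tag{5.9}$$

Let $\kappa\ge2$. We use (5.8) with $x=\kappa\sqrt{\ell_j}/2$ when $\ell_j\ge1$, and $\mathbb ED^2\le C\sigma_j^2$ otherwise. The scaling coefficients and the first terms of (5.9) contribute at most

$$C\sum_{j=j_0}^{j_1}2^j\sigma_j^2e^{-c\kappa(j-j_*)_+}+Cn^{-3}\le C\frac{2^{(2\rho+1)j_*}}{\bar n}\le C2^{-2sj_*},$$

provided that $c\kappa>(2\rho+1)\ln2$. This condition does not involve $s,p,r,M$.

The second terms of (5.9) with $j\le j_*$ contribute at most $C\sum_{j\le j_*}2^j\lambda_j^2\le C2^{-2sj_*}$. For $j=j_*+i$ with $i\ge1$, put $p'=\min(p,2)$. The Besov condition gives $\sum_k|d_{j,k}|^{p'}\le C2^{-j(sp'+p'/2-1)}$, so

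$$\sum_k\min(d_{j,k}^2,\lambda_j^2)\le\lambda_j^{2-p'}\sum_k|d_{j,k}|^{p'}\le C2^{-2sj_*}(1+i)\,2^{-i\,[sp'-(2\rho+1)(1-p'/2)]}.$$

The bracket is positive under our assumptions. The sum over $i$ is thus at most $C2^{-2sj_*}$.

Finally, the levels $j>j_1$ contribute at most $C2^{-2s'j_1}$, where $s'=s+1/2-1/p'$. This is $o(2^{-2sj_*})$ as soon as $s'/(2\rho+1)>s/(2s+2\rho+1)$, that is,

$$2ss'>(2\rho+1)(1/p'-1/2).$$

The inequality is clear for $p\ge2$. For $p<2$ we have $s'>1/2$, and so $2ss'>s>(2\rho+1)/p$. Both theorems are proved. $\square$

**Remark 5.1.** The last bound of Theorem 3.1(b) does not hold for all large $n$ in general. In (3.1), take $\beta=\delta+L$ and keep only the peaks with $i=2^u\ge i_0$. Place each at $2u$ instead of $2i$, with weight $c_02^{-\beta i}u^{-L}$. The proofs of Lemma 5.3(a), (b) and of (5.7) are unchanged at these levels. For $p\ge2$ and along a subsequence of $n$, they give an upper bound with $(\ln n)^{\nu_0}(\ln\ln n)^{(1+b)L}$ in place of $(\ln n)^\nu$.

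### 5.4. Proof of Proposition 3.1

Let $\Phi_n(y)=n^{-1}\sum_te^{-\mathrm iyV_t}$ and $\Xi=\Phi_n-\mathcal Ff\,\mathcal Fg$. Since $\sum_l\bar\alpha_l<\infty$, Lemma 5.4 gives $\mathbb E|\Xi(y)|^2\le C/n$. Set

$$\tilde c_{j,k}=\frac1{2\pi}\int\overline{\mathcal F\phi_{j,k}(y)}\,\frac{\Phi_n(y)}{\mathcal Fg(y)}\,dy.$$

The integral converges because $Q>\delta+1$. By Parseval's formula, $\tilde c_{j,k}-c_{j,k}$ is the same integral with $\Xi$ in place of $\Phi_n$.

If $\sum_ke_k^2=1$ and $F=\sum_ke_k\phi_{j,k}$, then (2.1) gives $\|F\|_2+2^{-jQ}\|F^{(Q)}\|_2\le C$ on $\mathbb R$. By duality and the Cauchy–Schwarz inequality,

$$\mathbb E\sum_k(\tilde c_{j,k}-c_{j,k})^2\le C\int\frac{(1+|y|)^{2\delta}}{(1+2^{-j}|y|)^{2Q}}\,\mathbb E|\Xi(y)|^2dy\le\frac{C2^{(2\delta+1)j}}n.$$

The squared bias of $\sum_k\tilde c_{j,k}\phi_{j,k}$ is at most $C2^{-2sj}$. The choice $2^{(2s+2\delta+1)j}\asymp n$ ends the proof. $\square$

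### Key lemmas

The proofs use the following three published results.

**Lemma 5.4** (Ibragimov (1962)). *If $F$ is real and measurable with $|F|\le B$, then $|\operatorname{Cov}(F(V_0),F(V_l))|\le4B^2\alpha_l$.*

**Lemma 5.5** (Liebscher (2001), in the form of Chesneau (2013, Lemma 5.2)). *Let $Z_t=F(V_t)$ be real and centered, with $|Z_t|\le B$. For $1\le m\le n/2$, put $D_m=\max_{l\le2m}\operatorname{Var}(Z_1+\dots+Z_l)$. Then, for $\lambda>0$,*

$$\mathbb P\Big(\Big|\frac1n\sum_{t=1}^nZ_t\Big|\ge\lambda\Big)\le4\exp\Big(-\frac{\lambda^2n}{16(D_m/m+\lambda Bm/3)}\Big)+\frac{32Bn\alpha_m}\lambda.$$

**Lemma 5.6** (Assouad; see Tsybakov (2009, Theorem 2.12)). *Let $P_\omega$ be laws with parameters $f_\omega$, for $\omega\in\{0,1\}^{\mathcal K}$. Suppose that $\|f_\omega-f_{\omega'}\|_2^2=\Delta\,\#\{k:\omega_k\ne\omega'_k\}$. Suppose also that the Kullback–Leibler divergence between $P_\omega$ and $P_{\omega'}$ is at most $1/2$ whenever $\omega$ and $\omega'$ differ in one coordinate. Then every estimator satisfies $\max_\omega\mathbb E_\omega\|\hat f-f_\omega\|_2^2\ge\Delta\,\#\mathcal K/16$.*
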